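# Learning Counterfactual Distributions from Finitely Many Donors and One Pre-treatment Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a panel whose units are populations and whose observed entries each hold $n$ measurements from a distribution on $[0,1]^d$. Nearest neighbor guarantees for a missing entry need many units, many periods, stationary time factors, and donors that resemble the target. We show that none of these is needed when a measurement approximately reveals the latent type of the individual behind it. A fixed number of donors and one pre-treatment period suffice, with missingness that may depend on both unit and time factors. Suppose an unknown $\gamma$-Hölder map, which may change with the period, decodes types to accuracy $\sigma$. Then the minimax squared maximum mean discrepancy is
$$n^{-1}+n^{-2\gamma(k+1)/d}+\sigma^{2(k+1)},$$
up to an arbitrarily small loss in the exponent. Here $k$ is the order to which the donors match the target locally. For $N$ generic donors and $r$-dimensional types it grows like $N^{1/r}$. Donors therefore substitute for smoothness: when $\sigma=0$, finitely many of them give the exact rate $n^{-1}$ in every dimension and for every $\gamma>0$. The lower bound persists with unlimited pre-treatment data.

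## 1. Introduction

Many panels consist of a few large populations. A retailer may record thousands of purchases in each of twenty regions, but only for a short time before one region adopts a new pricing policy. Index the units by $i$ and the periods by $t$, and let $\mu_{i,t}$ be the distribution of untreated outcomes. The data are
$$
\begin{cases}X_1(i,t),\dots,X_n(i,t)\sim\mu_{i,t}&\text{if }A_{i,t}=1,\\ \text{unknown}&\text{if }A_{i,t}=0.\end{cases}\tag{1}
$$
Recovering the missing $\mu_{i,t}$ is the distributional matrix completion problem of Choi, Feitelberg, Chin, Agarwal and Dwivedi [6].

Their method, kernel-NN, averages the empirical distributions of units whose histories resemble the target's. With $N$ never-adopters, $T$ pre-treatment periods and $r$-dimensional factors, its squared error is of order $(nN)^{-2/(r+2)}+T^{-1/2}$, up to logarithms and under coverage conditions. The time factors must be independent or mixing, and must not influence the missingness.

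This leaves open the retailer's situation, where only $n$ is large, the target is unlike every donor, and the new period is unlike the past. We ask whether observing whole distributions can make up for having few units and few periods, and at what rate.

### 1.1. Our contributions and related work

We describe each unit by a distribution of individual types, and each period by a mechanism that turns types into outcomes. Our contributions are as follows.

- We introduce share-NN, which finds neighbors among measurements and lets a donor's weight vary with the measurement.
- We bound its error with one pre-treatment period and finitely many donors. We assume no monotonicity or stationarity, and the observed distributions need not have densities.
- We prove a matching lower bound. It holds at every collection of type distributions that meets a rank condition, even if the collection is known.
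- We deduce that the smoothness threshold for root-$n$ estimation is $\gamma=d/(2k+2)$, and express $k$ through the number of donors.

Three lines of work are relevant.

**Nearest neighbors and matrix completion.** Guarantees under nonlinear factor models [6, 7, 13, 17] and low-rank distributional models [22] rest on a growing matrix. Ours rest on growing $n$. Neither set of assumptions contains the other: we need outcomes that reveal types, and those papers do not.

**Changes-in-changes and synthetic controls.** Athey and Imbens [1] identify a scalar counterfactual distribution from two periods under a monotone trend. The multivariate version in [21] makes the trend an optimal transport map. Distributional synthetic controls combine quantile functions [8] or distributions [14] with fixed weights, and [19] justifies fixed weights through a population model like ours.

The closest work is on identification from several distributions. That density ratios survive an invertible change of variables is central to nonlinear ICA [11], and [20] uses several pairs of distributions to identify domain translations. Botvinick-Greenhouse and Yang [5] prove that $2d+2$ generic densities determine a diffeomorphism of a compact $d$-manifold. We borrow this invariance. Those identification results concern exact distributions and exactly invertible maps. To our knowledge, minimax rates and the effect of additional donors on them have not been determined.

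**Estimation of functionals.** For a general smooth functional, root-$n$ estimation needs smoothness $d/4$ [4, 16]. This is our threshold when $k=1$, and more donors move it toward zero. Our estimator uses barycentric spanners [2], the generalized jackknife [18], kernel mean matching [10] and augmentation [3]. Our lower bound uses moment matching [12, 23]. Matching moments of small cell masses appears in a causal problem in [24].

### 1.2. Organization

Sec. 2 gives the model, Sec. 3 the algorithm, and Sec. 4 the results. The proofs are in the appendices.

**Notation.** We write $\mu f=\int f\,d\mu$, $[n]=\{1,\dots,n\}$, $\operatorname{avg}_i=n^{-1}\sum_{i=1}^n$ and $M_k=\binom{r+k}{r}$. Smooth means $C^\infty$, and smooth functions on a cube are extended smoothly beyond it. The *$k$-jet* of $f$ at $z$ is $(\partial^\alpha f(z))_{|\alpha|\le k}\in\mathbb R^{M_k}$. The $\gamma$-Hölder norm bounds the derivatives up to order $\lceil\gamma\rceil-1$, and the Hölder constants of the top derivatives with the remaining exponent.

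## 2. Background and problem set-up

### 2.1. Background on reproducing kernels

Let $\mathcal X=[0,1]^d$. Let $\mathbf k$ be a measurable kernel on $\mathcal X$ with $\mathbf k(x,x)\le1$, separable RKHS $\mathcal H$, and feature map $\Phi(x)=\mathbf k(x,\cdot)$. We identify a signed measure $\mu$ with its embedding $\mu\Phi$. The maximum mean discrepancy (MMD) is then $\|\mu-\mu'\|_{\mathbf k}$; see [15].

### 2.2. Estimand

We estimate the missing distribution $\mu_{0,t}$ of a target unit $0$. The target is observed at one baseline period $s$. The *donors* $1,\dots,N$ are observed at both $s$ and $t$. The estimator uses no other entry.

### 2.3. Modeling assumptions

**Assumption 1 (Population factor model).** Each unit $j$ has a smooth positive probability density $\pi_j$ on $\mathcal Z=[0,1]^r$. Each period $u$ has a Markov kernel $K_u$ from $\mathcal Z$ to $\mathcal X$, and
$$\mu_{j,u}=\int K_u(\cdot\mid z)\,\pi_j(z)\,dz .$$
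Given these factors and the missingness, the measurements in (1) are independent.

This is a factor model on mean embeddings, as in [6], whose row factors $\pi_j$ and column factors $K_u$ are both infinite-dimensional. We condition on the factors and the missingness throughout, so they may depend on each other in any way.

**Assumption 2 (Decodable types).** Fix $\gamma,L>0$ and $\sigma\in[0,1]$. Both $K_s$ and $K_t$ lie in $\mathcal K(\gamma,L,\sigma)$. This is the class of kernels $K$ for which some $\phi:\mathcal X\to\mathbb R^r$ of $\gamma$-Hölder norm at most $L$ satisfies
$$\|\phi(X)-z\|\le\sigma\quad\text{almost surely when }X\sim K(\cdot\mid z),\text{ for every }z.$$

The decoders of the two periods are unknown and unrelated.

**Assumption 3 (Donors separate types).** Let $\pi=(\pi_1,\dots,\pi_N)$. The *share map* $\ell=\pi/(\pi_1+\dots+\pi_N)$ is injective on $\mathcal Z$, and its Jacobian has rank $r$ everywhere.

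**Definition 1 (Matching order).** The donors *match the target to order $k$* if some smooth $w:\mathcal Z\to\mathbb R^N$ satisfies
$$\partial^\alpha\pi_0(z)=w(z)^\top\partial^\alpha\pi(z)\qquad\text{for all }|\alpha|\le k,\ z\in\mathcal Z.\tag{2}$$

If the donors' $k$-jets span $\mathbb R^{M_k}$ at every point, a right inverse of the jet matrix gives (2) for every target. For $k=1$, this spanning condition is equivalent to the rank condition in Assumption 3. Order one is therefore automatic.

### 2.4. Distribution families satisfying the assumptions

**Example 1 (Noisy multivariate changes-in-changes).** Let $X=h_u(Z+\xi,\xi')$. Here $\|\xi\|\le\sigma$, the noise $\xi'$ is arbitrary, and the law of $(\xi,\xi')$ given $Z$ is common to all units. Assumption 2 holds if the first argument of $h_u$ is a $\gamma$-Hölder function of its value.

**Example 2 (Polynomial donors).** Let $N=M_k$ with $k\ge1$, and let the donor densities form a basis of the polynomials of degree at most $k$. Then Assumption 3 holds, and the donors match every target to order $k$.

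In these examples fixed weights generally fail. If $\sigma=0$, the decoder pushes $\mu_{j,t}$ forward to $\pi_j$. So $\mu_{0,t}$ is a mixture of the donors only if $\pi_0$ is. Otherwise, for a characteristic kernel, the error of kernel-NN stays bounded away from zero as $n\to\infty$.

## 3. Share-NN Algorithm

Suppose a measurement from donor $j$, with type $Z$, receives the weight $w_j(\widehat Z)$. By (2), the resulting bias is of order $\|\widehat Z-Z\|^{k+1}$. Types are unobserved, but the share vector $\ell(Z)$ can be estimated from the unit labels of nearby measurements, and it has the same meaning in every period. We therefore learn the weights as a function of the shares.

Fix $\delta\in(0,1)$ and a constant $B$, and set
$$
\theta=\frac{\delta}{k+2},\quad m=\lceil n^\theta\rceil,\quad J=\lceil 1/\theta\rceil,\quad S=J+N+2,\quad Q=\Big\lceil\frac{S+r}{\theta}\Big\rceil,\quad \epsilon=\sigma+\Big(\frac mn\Big)^{\gamma/d}.
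$$
Let $\mathcal G$ be the Sobolev RKHS $H^S(\mathbb R^N)$. Let $\mathcal W$ be the set of maps $W:\mathbb R^N\to\mathbb R^N$ whose coordinates have $H^{Q+k+N}$ norm at most $B$. Let $\mathbf v(x)\in\mathbb R^P$ list the monomials of degree less than $\gamma$. Let $\nu(p)=\vartheta(p_1+\dots+p_N)\,(p_1,\dots,p_N)$, where $\vartheta$ is smooth on $\mathbb R$ and equals $1/y$ for $y\ge1/B$.

**Share-NN with radius $\eta\in[\epsilon,2]$.** Steps (1)–(3) are run at $u=s$ with units $\mathcal U_s=\{0,\dots,N\}$, and separately at $u=t$ with $\mathcal U_t=[N]$.

1. **Pooling.** Draw labels $Y_1,\dots,Y_n$ independently and uniformly from $\mathcal U_u$, and set $X_i=X_i(Y_i,u)$.

2. **Neighbors.** All indices start out active. While the number $n'$ of active indices is at least $4PJm$, perform the following round.
   - Cut $\mathcal X$ into $\lfloor(n'/(4PJm))^{1/d}\rfloor^d$ equal cubes. In each cube, form as many disjoint groups of $2PJm$ active indices as possible.
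   - In each group, repeat $Jm$ times: among the remaining indices, set aside a set $\mathcal B$ whose vectors $\mathbf v(X_{i'})$ form a maximum-volume basis of the span of the remaining vectors.
   - Each member $i$ of the group that was never set aside becomes inactive. For each $\mathcal B$, Cramer's rule gives $\mathbf v(X_i)=\sum_{i'\in\mathcal B}\lambda_{i'}\mathbf v(X_{i'})$ with $|\lambda_{i'}|\le1$. Record $\sum_{i'\in\mathcal B}\lambda_{i'}e_{Y_{i'}}\in\mathbb R^{\mathcal U_u}$.

   Average the $Jm$ records of $i$ in $J$ blocks of size $m$ to obtain $\widehat p_{i,1},\dots,\widehat p_{i,J}$. For indices that stay active, set these vectors to zero.

3. **Jackknife.** Let $\widehat p_{i,I}$ be the mean of $\widehat p_{i,q}$ over $q\in I$. Define the signed measure
$$\Xi_i=\sum_{\emptyset\ne I\subseteq[J]}c_I\,\boldsymbol\delta_{\nu(\widehat p_{i,I})},\qquad c_I=\frac{(-1)^{J-|I|}|I|^J}{J!}.$$

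4. **Balancing at the baseline.** Using period $s$, define for $G\in\mathcal G$ and $y\in\{0,\dots,k\}^N$
$$\mathsf M_y(W)G=\operatorname{avg}_i\int G(a)\Big[\mathbf 1(Y_i=0)-\sum_{j=1}^N\mathbf 1(Y_i=j)W_j(a+\eta y)\Big]\Xi_i(da).$$
Let $\widehat W$ be the minimum-norm minimizer over $\mathcal W$ of $\mathcal L(W)=\max_y\|\mathsf M_y(W)\|_{\mathcal G^*}$.

5. **Reweighting.** Using period $t$, return
$$\widehat\mu=N\operatorname{avg}_i\,(\Xi_i\widehat W_{Y_i})\,\boldsymbol\delta_{X_i}.$$

**Augmented share-NN.** One further step removes the loss $\delta$ in the parametric regime. Split the measurements of each entry into three parts. This changes only constants, so we continue to write $n$ for the size of a part.

- From part one, for each $u\in\{s,t\}$, pool the donors and cut $\mathcal X$ into $\lceil n^{1/(2d)}\rceil^d$ cubes. Let $\widetilde\ell_u(x)$ be the vector of label frequencies in the cube of $x$, taken to be uniform if the cube is empty.
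- From part two at $s$, compute $\widehat W$.
- Let $\{\chi_b\}$ be the tent-function partition of unity on $[0,1]^N$ with mesh $h$, specified in App. C. From part two at $t$, let $\widehat\mu_b$ be the probability measure with mass proportional to $\chi_b(\widetilde\ell_t(X_i))$ at each pooled $X_i$, or zero if all these weights vanish. Put $\widehat F(a)=\sum_b\chi_b(a)\widehat\mu_b$.
- Run steps (1)–(3) on part three. Compute $\widehat\mu$ at $t$, and add a correction from the sample at $s$:
$$\widetilde\mu=\widehat\mu+(N+1)\operatorname{avg}_i\big[\mathbf 1(Y_i=0)-\mathbf 1(Y_i\ne0)\,\Xi_i\widehat W_{Y_i}\big]\widehat F(\widetilde\ell_s(X_i)).$$

**Computational complexity.** Step (4) involves $O(n)$ evaluations of $W$. By the representer theorem it is a second-order cone program of polynomial size. The other steps take time polynomial in $n$ for fixed model parameters.

## 4. Main Results

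Define
$$\rho=n^{-1}+n^{-2\gamma(k+1)/d}+\sigma^{2(k+1)}.$$
Constants may depend on $\pi_0,\dots,\pi_N$ and on $d,r,k,\gamma,L,\delta,B$. They never depend on $n$, $\sigma$, $K_s$ or $K_t$.

### 4.1. Distributional recovery from one pre-treatment period

**Theorem 1 (Guarantee for share-NN).** *Suppose Assumptions 1–3 hold, the donors match the target to order $k\ge1$, and $B$ is sufficiently large given $\delta$ and the type densities.*

*(a) For every $\delta\in(0,1)$, share-NN with $\eta=\epsilon$ satisfies*
$$\mathbb E\|\widehat\mu-\mu_{0,t}\|_{\mathbf k}^2\le C\rho^{1-\delta}.$$

*(b) Suppose $\gamma>d/(2k+2)$, and $\sigma\le n^{-\kappa}$ for a fixed $\kappa>1/(2k+2)$. For sufficiently small $\delta$, augmented share-NN with $\eta=\epsilon\vee n^{-1/(2k+2)}$ satisfies*
$$\mathbb E\|\widetilde\mu-\mu_{0,t}\|_{\mathbf k}^2\le C_\kappa\,n^{-1}.$$

The proofs are in Apps. B and C. Neither the estimators nor the constants depend on $\mathbf k$. Taking $\mathbf k(x,x')=f(x)f(x')$ shows that one fit estimates the mean of each bounded measurable $f$ at these rates, including each value of the distribution function.

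**Distributional treatment effect.** Under staggered adoption, take $s$ before the target's adoption time, and take donors that are still untreated at $t$. Let $\mu^{(1)}_{0,t}$ be the target's treated distribution, and consider the effect $\|\mu^{(1)}_{0,t}-\mu_{0,t}\|_{\mathbf k}$ studied in [6]. Estimate $\mu^{(1)}_{0,t}$ by its empirical distribution, whose mean squared MMD is at most $1/n$. By the triangle inequality, the plug-in effect obeys the bounds of Thm. 1. No model for treated outcomes is needed.

### 4.2. Rate optimality

Fix the type densities, and suppose that only the donors are observed at $t$. Define
$$\mathcal R^\star=\inf_{\widehat\mu}\ \sup_{K_t\in\mathcal K(\gamma,L,\sigma)}\mathbb E\|\widehat\mu-\mu_{0,t}\|_{\mathbf k}^2 .$$
Here the estimator may know $\pi_0,\dots,\pi_N$ and all distributions in all other periods.

**Theorem 2 (Minimax lower bound).** *Suppose Assumption 1 holds, $r\le d$, $L\ge L_0(d,\gamma)$, and $\mathbf k$ is continuous and characteristic. Suppose the $(k+1)$-jets of $\pi_0,\dots,\pi_N$ are linearly independent at some interior point of $\mathcal Z$. Then for every $\delta\in(0,1)$,*
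$$\mathcal R^\star\ge c_{\mathbf k}\big(n^{-1}+n^{-2(1+\delta)\gamma(k+1)/d}+\sigma^{2(k+1)}\big).$$

The proof is in App. D. In Example 2, both theorems apply to every target that is not a polynomial of degree at most $k$. So the exponent is sharp for all $k\ge1$ and $r\le d$. It is also sharp for generic populations, as shown in App. E.

**Corollary 1 (The exponent for generic donors).** *Let $\pi_j^\circ$ be any smooth positive functions. Set $\pi_j\propto\pi_j^\circ e^{q_j}$, where $q_0,\dots,q_N$ are polynomials of degree at most $k+1$ and $k\ge1$. The following hold for Lebesgue almost every choice of their coefficients.*

*(a) If $N\ge\max\{M_k+r,\,2r+2\}$, then Assumption 3 holds and the donors match every target to order $k$.*

*(b) If also $N<M_{k+1}$, and $r,L,\mathbf k$ are as in Thm. 2, then $c\rho^{1+\delta}\le\mathcal R^\star\le C\rho^{1-\delta}$ for every $\delta\in(0,1)$.*

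For instance, take $r=2$, $d=10$, $\gamma=1$ and $\sigma=0$. With 8, 12 and 17 generic donors, the minimax risk has exponent $0.6$, $0.8$ and $1$. The lower bound allows known type densities, so further pre-treatment periods cannot improve these exponents.

### 4.3. Proof strategy

The share estimates have bias of order $\epsilon$, but their fluctuation $m^{-1/2}$ may be much larger. The jackknife cancels the effect of this fluctuation to order $J$.

Good weights must also be insensitive to the bias, which differs between the two periods. The shifts $\eta y$ in step (4) enforce this. Finite differences in $y$ control the derivatives of the imbalance in a weak norm, and a downward induction turns these into uniform bounds.

For the lower bound, we first construct two noisy periods that the donors cannot distinguish. We then show that rough, exactly decodable periods can imitate noise of size nearly $n^{-\gamma/d}$.

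## 5. Discussion

When outcomes reveal individual types, many measurements can replace many units and many periods. The number of donors then decides how much roughness and noise can be tolerated.

The result relies on Assumption 2. With noise of constant size our bound does not vanish, and Thm. 2 shows that this is unavoidable under its rank condition. Outside the regime of Thm. 1(b), we determine the exponent but not the subpolynomial factors. Cor. 1(b) omits a short range of $N$ above each $M_k$, and is empty for $r=1$. The constants are large, and we make no claim about empirical performance. Adaptation to $(\gamma,\sigma,k)$ and confidence sets remain open.

## References

1. Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.
2. Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74.
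3. Ben-Michael, E., Feller, A. and Rothstein, J. (2021). The augmented synthetic control method. *JASA* 116.
4. Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
5. Botvinick-Greenhouse, J. and Yang, Y. (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.
6. Choi, K., Feitelberg, J., Chin, C., Agarwal, A. and Dwivedi, R. (2024). Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381.
7. Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
8. Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91.
9. Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
10. Huang, J., Smola, A., Gretton, A., Borgwardt, K. and Schölkopf, B. (2006). Correcting sample selection bias by unlabeled data. *NeurIPS.*
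11. Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS.*
12. Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
13. Li, Y., Shah, D., Song, D. and Yu, C. L. (2019). Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Trans. Inform. Theory* 66.
14. Liu, X. (2026). Recovering counterfactual distributions via Wasserstein GANs. arXiv:2601.17296.
15. Muandet, K., Fukumizu, K., Sriperumbudur, B. and Schölkopf, B. (2017). Kernel mean embedding of distributions: a review and beyond. *Found. Trends Mach. Learn.* 10.
16. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
17. Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors. arXiv:2411.12965.
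18. Schucany, W., Gray, H. and Owen, D. (1971). On bias reduction in estimation. *JASA* 66.
19. Shi, C., Sridhar, D., Misra, V. and Blei, D. (2022). On the assumptions of synthetic control methods. *AISTATS.*
20. Shrestha, S. and Fu, X. (2024). Towards identifiable unsupervised domain translation. arXiv:2401.09671.
21. Torous, W., Gunsilius, F. and Rigollet, P. (2021). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. arXiv:2108.05858.
22. Wang, J. and Wong, R. (2026). Low-rank distributional matrix completion. arXiv:2606.04176.
23. Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
24. Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. Preprint.

## Appendix A. Two auxiliary lemmas

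Fix a pooled sample at period $u$. Let $Z_i$ be the type behind $X_i$, and let $\mathcal F$ be generated by all the pairs $(X_i,Z_i)$. Put $\Sigma=\sum_{j\in\mathcal U_u}\pi_j$ and $p_j=\pi_j/\Sigma$.

The pairs $(X_i,Z_i)$ are i.i.d., and $Z_i$ has density $\Sigma/|\mathcal U_u|$. Since $K_u$ is common to all units, the labels are independent given $\mathcal F$, with $\mathbb P(Y_i=j\mid\mathcal F)=p_j(Z_i)$. The groups, bases and coefficients of step (2) are $\mathcal F$-measurable. For large $B$ we have $\nu(p(z))=\ell(z)$.

Let $h_i$ be the side of the cube in which $i$ became inactive, with $h_i=1$ if it never did. Set $\epsilon_i=\sigma+h_i^\gamma$ and $\overline\Xi_i=\mathbb E[\Xi_i\mid\mathcal F]$.

**Lemma A.1 (Share estimates).**

*(a) For $1\le c\le k+1$, $\operatorname{avg}_i\epsilon_i^c\le C(\epsilon^c+n^{-1/2})$.*

*(b) Let $\Psi_{i,j}$ be $\mathcal F$-measurable maps from $\mathbb R^N$ to a separable Hilbert space, bounded by $1$ and $1$-Lipschitz. Then*
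$$\mathbb E\Big\|\operatorname{avg}_i\Big(\Xi_i\Psi_{i,Y_i}-\sum_jp_j(Z_i)\,\overline\Xi_i\Psi_{i,j}\Big)\Big\|^2\le C/n.$$

*(c) The measure $\overline\Xi_i$ has total mass one. For $H\in C_b^{J+1}(\mathbb R^N)$ and $g\in\mathbb R$,*
$$|\overline\Xi_iH-g|\le C\sup_{\|a-\ell(Z_i)\|\le C\epsilon_i}|H(a)-g|+C\|H\|_{C^{J+1}}\big(\epsilon_i^{k+1}+n^{-1/2}\big).$$

*Proof.* (a) In each round, at most half of the active indices are left out of groups, and at least half of each group becomes inactive. So the number active at the start of round $l$ satisfies $n_l\le(3/4)^{l-1}n$. Count the indices left at the end as a final round.

An index leaving in round $l$ has $h_i^d\le C\min(1,m/n_l)$. With $v=\min(\gamma c/d,3/4)$,
$$\operatorname{avg}_ih_i^{\gamma c}\le C\sum_l\frac{n_l}{n}\Big(\frac m{n_l}\Big)^v\le C\Big(\frac mn\Big)^v.$$
Finally, $(m/n)^{3/4}\le Cn^{-1/2}$ because $\theta\le1/3$.

(b) No index belongs to one of its own bases. Hence $Y_i$ and $\Xi_i$ are independent given $\mathcal F$, and the average is conditionally centered.

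Suppose $i'$ is active in $T_{i'}$ rounds. In each round it serves at most $2PJm$ indices $i$, and it enters one record of each. Changing $Y_{i'}$ changes each such term by at most $C/m$, and its own term by at most $C$. So the average changes by at most $C(1+T_{i'})/n$.

We have $\sum_{i'}T_{i'}^2\le\sum_l2l\,n_l\le Cn$. The Efron–Stein inequality, summed over an orthonormal basis, gives the claim.

(c) Extend $p$ to a smooth, compactly supported map on $\mathbb R^r$. Then $p\circ\phi$ has bounded $\gamma$-Hölder norm, and $\|p(Z_{i'})-p(\phi(X_{i'}))\|\le C\sigma$ for every $i'$. Each record uses at most $P$ bounded coefficients, which reproduce polynomials of degree less than $\gamma$ on a cube of side $h_i$. Therefore $\overline p_{i,I}=\mathbb E[\widehat p_{i,I}\mid\mathcal F]$ satisfies
$$\|\overline p_{i,I}-p(Z_i)\|\le C\epsilon_i.$$
The records of $i$ are bounded and conditionally independent, so
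$$\mathbb E\big[\|\widehat p_{i,I}-p(Z_i)\|^{J+1}\mid\mathcal F\big]\le C\big(\epsilon_i^{J+1}+m^{-(J+1)/2}\big)\le C\big(\epsilon_i^{k+1}+n^{-1/2}\big).\tag{3}$$
Both displays are trivial for an index that stays active.

Let $T$ be a polynomial of degree at most $J$, with homogenization $\widetilde T(p,y)=y^JT(p/y)$. Then
$$\sum_Ic_IT(\widehat p_{i,I})=\frac1{J!}\sum_I(-1)^{J-|I|}\,\widetilde T\Big(\sum_{q\in I}(\widehat p_{i,q},1)\Big).$$
By the polarization identity, the right side is the symmetric multilinear form of $\widetilde T$ evaluated at the $J$ vectors $(\widehat p_{i,q},1)$. Taking $T=1$ gives $\sum_Ic_I=1$. The $J$ blocks are independent, so the conditional mean of the left side is $\sum_Ic_IT(\overline p_{i,I})$.

Now let $T$ be the degree-$J$ Taylor polynomial of $H\circ\nu$ at $p(Z_i)$. Bounding the remainders at $\widehat p_{i,I}$ and $\overline p_{i,I}$ by (3) gives
$$\Big|\overline\Xi_iH-\sum_Ic_IH(\nu(\overline p_{i,I}))\Big|\le C\|H\|_{C^{J+1}}\big(\epsilon_i^{k+1}+n^{-1/2}\big).$$
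Each $\nu(\overline p_{i,I})$ is within $C\epsilon_i$ of $\ell(Z_i)$, and (c) follows. ∎

For weights $W$, define the *imbalance* $D^W(z,a)=\pi_0(z)-W(a)^\top\pi(z)$.

**Lemma A.2 (Ideal weights and interpolation).**

*(a) There is a smooth, compactly supported $W^\star$ with $|D^{W^\star}(z,a)|\le C\|a-\ell(z)\|^{k+1}$ for all $z\in\mathcal Z$ and $a\in\mathbb R^N$.*

*(b) Suppose $\|f\|_{C^Q(\mathcal Z)}\le C$, and $|\int_{\mathcal Z}G(\ell(z))f(z)\,dz|\le\varepsilon\|G\|_{\mathcal G}$ for all $G\in\mathcal G$. Then $\|f\|_\infty\le C'\varepsilon^{1-\theta}$.*

*Proof.* By Assumption 3 and compactness, $\ell$ embeds a neighborhood of $\mathcal Z$. So there is a smooth, compactly supported $\zeta:\mathbb R^N\to\mathbb R^r$ with $\zeta(\ell(z))=z$ on $\mathcal Z$. Let $\chi$ be a smooth, compactly supported function equal to one near $\ell(\mathcal Z)$.

(a) For $|\alpha|\le k$, the function $g_\alpha=\partial^\alpha\pi_0-w^\top\partial^\alpha\pi$ vanishes on $\mathcal Z$, and hence so do all its derivatives. Thus $|g_\alpha(z')|\le C\|z-z'\|^{k+1}$ for $z\in\mathcal Z$ and $z'$ in a bounded set. Taylor expansion about $z'$ gives
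$$\pi_0(z)-w(z')^\top\pi(z)=\sum_{|\alpha|\le k}g_\alpha(z')\frac{(z-z')^\alpha}{\alpha!}+O(\|z-z'\|^{k+1})=O(\|z-z'\|^{k+1}).$$
Take $W^\star=\chi\cdot(w\circ\zeta)$. Where $\chi=1$, use the display with $z'=\zeta(a)$. Elsewhere $\|a-\ell(z)\|$ is bounded below and the claim is trivial.

(b) We may assume $0<\varepsilon\le1$. Fix a smooth $g$, compactly supported in $(0,1)^r$, with integral one and vanishing moments of orders $1,\dots,Q-1$. For $z\in\mathcal Z$ and $h\le1/2$, some cube of side $h$ in $\mathcal Z$ has $z$ as a corner. Let $g_h$ be $g$ reflected and rescaled onto this cube, with the origin sent to $z$ and integral one.

The function $G=\chi\cdot(g_h\circ\zeta)$ has $\|G\|_{\mathcal G}\le Ch^{-S-r}$, and $G\circ\ell=g_h$ on $\mathcal Z$. Therefore
$$|f(z)|\le C\varepsilon h^{-S-r}+Ch^Q.$$
Take $h=\varepsilon^{\theta/(S+r)}/2$. ∎

We take $B$ large enough that $W^\star\in\mathcal W$.

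## Appendix B. Proof of Thm. 1(a): Guarantee for share-NN

We use standard properties of Sobolev spaces. The space $\mathcal G$ is a translation-invariant algebra embedded in $C_b^{J+1}$. The set $\mathcal W$ is bounded in $C_b^{Q+k}$, and the derivatives of its members up to order $k$ are bounded in $\mathcal G$. Let $\eta\in[\epsilon,2]$ be arbitrary until the last paragraph.

**Sampling error at the baseline.** For $0\le j\le N$, define $U_j,V_j\in\mathcal G^*$ by
$$U_jG=\operatorname{avg}_i\big[\mathbf 1(Y_i=j)\Xi_iG-p_j(Z_i)\overline\Xi_iG\big],$$
$$V_jG=\operatorname{avg}_ip_j(Z_i)G(\ell(Z_i))-\frac1{N+1}\int\pi_j\,G(\ell)\,dz,$$
and put
$$\tau=\eta^{k+1}+n^{-1/2}+\sum_j\big(\|U_j\|+\|V_j\|\big).$$
The map $a\mapsto\boldsymbol\delta_a\in\mathcal G^*$ is bounded and Lipschitz, so Lem. A.1(b) applies to $U_j$. Each $V_j$ is a centered average of bounded i.i.d. vectors. Hence
$$\tau\le C,\qquad\mathbb E\tau^2\le C(\eta^{2k+2}+n^{-1}).\tag{4}$$
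Uniformly over $W\in\mathcal W$ and $\|G\|_{\mathcal G}\le1$, the algebra property gives
$$\mathsf M_y(W)G=\operatorname{avg}_i\frac{\overline\Xi_i\big[G\,D^W(Z_i,\cdot+\eta y)\big]}{\Sigma(Z_i)}+O(\tau).\tag{5}$$
For $W=W^\star$, Lems. A.1(c) and A.2(a) bound the $i$th term by $C\{(\epsilon_i+\eta)^{k+1}+n^{-1/2}\}$. By Lem. A.1(a),
$$\mathcal L(\widehat W)\le\mathcal L(W^\star)\le C\tau.\tag{6}$$

**Controlling the derivatives of the imbalance.** Write $D=D^{\widehat W}$ and $D_\beta(z)=\partial_a^\beta D(z,a)|_{a=\ell(z)}$. Set
$$\Gamma_b=\eta^b\max_{|\beta|=b}\|D_\beta\|_\infty\quad(0\le b\le k),\qquad\Gamma_{k+1}=\eta^{k+1},\qquad\Gamma=\max_{b\le k}\Gamma_b.$$
Note that $\Gamma_b\le C\eta^b$.

Fix $|\beta|=b\le k$, and let $\nabla^\beta$ be the forward difference in $a$ with step $\eta$. Then $\nabla^\beta D(z,a)$ is $\eta^b$ times an average of $\partial_a^\beta D(z,\cdot)$ over points within $C\eta$ of $a$. For $\|G\|_{\mathcal G}\le1$ and $\|a-\ell(z)\|\le C\epsilon_i$, Taylor expansion about $\ell(z)$ gives
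$$\big|G(a)\nabla^\beta D(z,a)-G(\ell(z))\eta^bD_\beta(z)\big|\le C\epsilon_i\Gamma_b+C\sum_{c=b+1}^{k+1}\Big(1+\frac{\epsilon_i}\eta\Big)^{c-b}\Gamma_c.\tag{7}$$
By Lem. A.1(a), $\eta\ge\epsilon$ and $\Gamma_c\le C\eta^c$, the average of the right side over $i$ is at most $CE_b$, where
$$E_b=\tau+\eta\Gamma_b+\sum_{c=b+1}^k\Gamma_c.$$

Take the $\beta$th difference of (5) in $y$ at zero. By (6), the result is $O(\tau)$. Lem. A.1(c) and (7) then yield
$$\Big|\operatorname{avg}_i\frac{G(\ell(Z_i))\,\eta^bD_\beta(Z_i)}{\Sigma(Z_i)}\Big|\le CE_b.$$
Now $D_\beta/\Sigma=p_0\mathbf 1(\beta=0)-\sum_{j\ge1}p_j\,\partial^\beta\widehat W_j(\ell)$. By the definition of the $V_j$, the last average is within $C\tau$ of $(N+1)^{-1}\int G(\ell)\,\eta^bD_\beta\,dz$. Lem. A.2(b), applied to $f=\eta^bD_\beta$, gives
$$\Gamma_b\le CE_b^{1-\theta}.$$

If $\eta\Gamma_b\ge E_b/2$, this implies $\Gamma_b\le C\eta^{(1-\theta)/\theta}\le C\eta^{k+1}$, because $\theta\le1/(k+2)$. Otherwise $\Gamma_b\le C(\tau+\sum_{c=b+1}^k\Gamma_c)^{1-\theta}$. Induction from $b=k$ down to $b=0$, together with $(1-\theta)^{k+1}\ge1-(k+1)\theta$, gives
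$$\Gamma\le C\tau^{1-(k+1)\theta}.\tag{8}$$

**Applying the weights to a fresh sample.** Condition on $\widehat W$, and take an independent pooled sample at $u\in\{s,t\}$. Lem. A.1(a,c) and Taylor expansion give
$$\operatorname{avg}_i\big|\overline\Xi_iD(Z_i,\cdot)-D_0(Z_i)\big|\le C\operatorname{avg}_i\Big[\sum_{c=1}^{k+1}\Big(\frac{\epsilon_i}{\eta}\Big)^c\Gamma_c+n^{-1/2}\Big]\le CR,$$
where $R=(\epsilon/\eta)\Gamma+\epsilon^{k+1}+n^{-1/2}$.

Let $F:\mathcal X\to\mathcal H$ be measurable with $\|F\|_{\mathbf k}\le1$, and write $K_uF(z)=\int F(x)K_u(dx\mid z)$. We claim that
$$|\mathcal U_u|\operatorname{avg}_i\mathbf 1(Y_i\ne0)\,(\Xi_i\widehat W_{Y_i})\,F(X_i)=\int(\pi_0-D_0)\,K_uF\,dz+\mathrm{Rem},\tag{9}$$
where the conditional $L^2$ norm of $\mathrm{Rem}$ is at most $CR$. Indeed, by Lem. A.1(b), the left side is within $Cn^{-1/2}$ in $L^2$ of
$$|\mathcal U_u|\operatorname{avg}_i\frac{\pi_0(Z_i)-\overline\Xi_iD(Z_i,\cdot)}{\Sigma(Z_i)}F(X_i).$$
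Replacing $\overline\Xi_iD(Z_i,\cdot)$ by $D_0(Z_i)$ costs $CR$. What remains is a bounded i.i.d. average whose mean is the integral in (9).

**Putting the pieces together.** Take $u=t$, $F=\Phi$ and $\eta=\epsilon$. We have $\int\pi_0K_t\Phi\,dz=\mu_{0,t}$ and $\|D_0\|_\infty\le\Gamma$. So (4), (8), (9) and Jensen's inequality give
$$\mathbb E\|\widehat\mu-\mu_{0,t}\|_{\mathbf k}^2\le C(\epsilon^{2k+2}+n^{-1})^{1-(k+1)\theta}\le C\rho^{(1-\theta)(1-(k+1)\theta)}\le C\rho^{1-\delta}.\qquad∎$$

## Appendix C. Proof of Thm. 1(b): The exact parametric rate

Since $\min(\kappa,\gamma/d)>1/(2k+2)$, there is $c_0>0$ such that $\epsilon\le Cn^{-c_0-1/(2k+2)}$ for all small $\delta$. Hence $\epsilon/\eta\le Cn^{-c_0}$ and $\mathbb E\tau^2\le C/n$.

The function $D_0$ is bounded in $C^Q$, so the Landau–Kolmogorov inequality gives $\|D_0\|_{C^1}\le C\|D_0\|_\infty^{1-1/Q}$. With (8) and $Q\ge1/\theta$, this yields
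$$\mathbb E\big(\Gamma+\|D_0\|_{C^1}\big)^2\le Cn^{-1+\delta}.\tag{10}$$

Condition on parts one and two. Apply (9) at $t$ with $F=\Phi$, and at $s$ with $F=\widehat F\circ\widetilde\ell_s$. The terms of the correction with $Y_i=0$ form a bounded i.i.d. average with mean $\int\pi_0K_s(\widehat F\circ\widetilde\ell_s)\,dz$. Therefore
$$\widetilde\mu-\mu_{0,t}=\int D_0\,\big[K_s(\widehat F\circ\widetilde\ell_s)-K_t\Phi\big]dz+\mathrm{Rem}.\tag{11}$$
By (10), $\mathbb E\|\mathrm{Rem}\|_{\mathbf k}^2\le C/n$ when $\delta\le2c_0$. It remains to bound the integral.

**The histogram shares.** Let $(Z,X)$ be a fresh draw from the pooled donors at $u$. The types behind one histogram cube differ by at most $C(\sigma+n^{-(\gamma\wedge1)/(2d)})$. A cube of probability $q$ has $\mathbb E[1/\max(1,\text{count})]\le2/(nq)$, and there are $O(\sqrt n)$ cubes. As in [9, Ch. 4],
$$\mathbb E\|\widetilde\ell_u(X)-\ell(Z)\|^2\le C\big(\sigma^2+n^{-(\gamma\wedge1)/d}+n^{-1/2}\big)\le Cn^{-2c_1},$$
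where $c_1\in(0,1/4]$ does not depend on $\delta$. Set $h=1/\lceil n^{c_1/(N+2)}\rceil$.

The map $\widehat F$ is $C/h$-Lipschitz. So replacing $K_s(\widehat F\circ\widetilde\ell_s)$ by $\widehat F\circ\ell$ in (11) costs $\|D_0\|_\infty$ times a variable of $L^2$ norm at most $Cn^{-c_1}/h$.

**The remaining term.** Let $\psi=ND_0/\sum_{j\ge1}\pi_j$, and let $\mathbb E'$ average over a fresh pooled draw at $t$. Then
$$\int D_0\,[\widehat F\circ\ell-K_t\Phi]\,dz=\sum_b\mathbb E'\big[\psi(Z)\,\chi_b(\ell(Z))\,(\widehat\mu_b-\Phi(X))\big].$$
The support of $\chi_b\circ\ell$ has diameter at most $Ch$, because $\zeta$ is Lipschitz. Replacing $\psi$ by one of its values on each support therefore costs $Ch\|D_0\|_{C^1}$ in total.

By the definition of $\widehat\mu_b$, the average of $\chi_b(\widetilde\ell_t(X_i))(\widehat\mu_b-\Phi(X_i))$ over part two is zero. The averages of $\chi_b(\widetilde\ell_t(X_i))$ and $\chi_b(\widetilde\ell_t(X_i))\Phi(X_i)$ are within $C(n^{-1/2}+n^{-c_1}/h)$ in $L^2$ of $\mathbb E'\chi_b(\ell(Z))$ and $\mathbb E'\chi_b(\ell(Z))\Phi(X)$. Since $\|\widehat\mu_b\|_{\mathbf k}\le1$, each $\mathbb E'[\chi_b(\ell(Z))(\widehat\mu_b-\Phi(X))]$ has $L^2$ norm at most $Cn^{-c_1}/h$. There are $O(h^{-N})$ values of $b$.

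In total, the integral in (11) is at most $\|D_0\|_{C^1}$ times a variable that is independent of $\widehat W$ and has $L^2$ norm at most $C(h+h^{-N-1}n^{-c_1})\le Ch$. By (10), its second moment is at most $Cn^{-1+\delta}h^2$. This is at most $C/n$ once $\delta\le2c_1/(N+2)$. ∎

## Appendix D. Proof of Thm. 2: Minimax lower bound

In this appendix $\epsilon$, $J$, $g$ and $\lambda$ have new meanings. Let $z_0$ be the interior point at which the jets are independent. Multi-indices $\alpha,\beta$ range over $\{\alpha\in\mathbb N^r:|\alpha|\le k+1\}$.

**A perturbation invisible to the donors.** We claim the following. On every sufficiently small cube $U$ centered at $z_0$, and for all $\epsilon\le\epsilon_0$, there are continuous $\omega_\alpha:U\to[-1,1]$ with
$$\sum_\alpha\omega_\alpha(z)\,\pi_j(z+\epsilon\alpha)=c\,\epsilon^{k+1}\mathbf 1(j=0),\qquad0\le j\le N.\tag{12}$$
Values at the points $\alpha$ determine a polynomial of degree at most $k+1$. So there is a fixed matrix $(T_{\beta\alpha})$ such that, uniformly near $z_0$,
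$$\epsilon^{-|\beta|}\sum_\alpha T_{\beta\alpha}\,\pi_j(z+\epsilon\alpha)\to\partial^\beta\pi_j(z)\qquad\text{as }\epsilon\to0.$$
For small $U$ and $\epsilon$, the matrix on the left, indexed by $(\beta,j)$, thus has full column rank and a bounded pseudo-inverse. Let $(b_\beta(z))$ be the row of this pseudo-inverse for $j=0$. Then $\omega_\alpha=c\sum_\beta b_\beta\,\epsilon^{k+1-|\beta|}T_{\beta\alpha}$ satisfies (12), and it is bounded by one for small $c$.

**Tickets.** Fix an integer $J>1/\delta$. The map from $\lambda\in\mathbb R^J$ to its first $J$ power sums has a nonzero Vandermonde Jacobian at $(1,\dots,J)$. Hence there are positive vectors $\lambda^+,\lambda^-$ with equal power sums of orders $2,\dots,J$, and with $\sum_q\lambda^+_q>\sum_q\lambda_q^-$.

A *ticket* is a pair $\mathsf t=(\alpha,v)$, where $v\ge0$ is a function on $U$. Put $\psi_{\mathsf t}(j,z)=v(z)\pi_j(z+\epsilon\alpha)$. Let $\Theta_\pm$ be the list of the $M=2JM_{k+1}$ tickets
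$$\big(\alpha,\ \lambda_q^\pm\max(\omega_\alpha,0)\big)\quad\text{and}\quad\big(\alpha,\ \lambda_q^\mp\max(-\omega_\alpha,0)\big),\qquad q\in[J].$$
By (12),
$$\sum_{\mathsf t\in\Theta_+}\psi_{\mathsf t}(j,z)-\sum_{\mathsf t\in\Theta_-}\psi_{\mathsf t}(j,z)=c'\epsilon^{k+1}\mathbf 1(j=0).\tag{13}$$
Moreover, for $1\le b\le J$, donors $j_1,\dots,j_b$ and points $z_1,\dots,z_b\in U$,
$$\sum_{\mathsf t\in\Theta_+}\prod_{i=1}^b\psi_{\mathsf t}(j_i,z_i)=\sum_{\mathsf t\in\Theta_-}\prod_{i=1}^b\psi_{\mathsf t}(j_i,z_i).\tag{14}$$
For $b=1$ this is (13). For $b\ge2$ it follows from the equal power sums.

**Sheets and kernels.** The functions in $\mathcal H$ are continuous and separate points. So there are disjoint balls $O_+,O_-$ inside $\mathcal X\cap\{x_1>2/3\}$ and $f\in\mathcal H$ with $\inf_{O_+}f>\sup_{O_-}f$. In the interior of each ball, fix $M$ disjoint closed cubes, called *sheets*. Give each sheet affine coordinates $(z,y)\in\Omega=U\times[0,1]^{d-r}$.

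To *place* the ticket $(\alpha,v)$ on a region $E\subseteq\Omega$ of a sheet means the following. An individual of type $z+\epsilon\alpha$ is sent to the point $(z,y)$ of that sheet with probability $c_1v(z)\mathbf 1_E(z,y)\,dy$. This gives unit $j$ the density $c_1\psi_{\mathsf t}(j,z)$ on $E$.

An individual of type $z$ who is sent to no sheet goes to $(z_1/3,z_2,\dots,z_r,0,\dots,0)$. We call the set of these points the *reservoir*. For a small constant $c_1$, each placement below defines a Markov kernel.

Fix a smooth $\phi_0$ equal to $(3x_1,x_2,\dots,x_r)$ on $\{x_1\le1/3\}$ and to $z_0$ on $\{x_1\ge2/3\}$. Its Hölder norm can be bounded by some $L_0(d,\gamma)-2$. On each sheet add the function $z-z_0$, cut off smoothly outside the sheet. After shrinking $U$, these additions have total norm at most one. The resulting map $\phi_1$ decodes the reservoir exactly and equals $z$ on every sheet.

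In each case below, the hypotheses are indexed by $\iota\in\{+,-\}$ and the balls by $e\in\{+,-\}$. Changing $\iota$ only exchanges the tickets used in the two balls. The measure on the reservoir is therefore the same under both hypotheses.

**The term $\sigma^{2(k+1)}$.** Take $\epsilon=\min\{\epsilon_0,\sigma/(k+1)\}$. Place all the tickets of $\Theta_{\iota e}$ on the whole of one sheet in $O_e$. The decoder $\phi_1$ has error at most $\sigma$.

By (13), every donor has the same distribution under both hypotheses, while $\mu_{0,t}f$ differs by at least $c\epsilon^{k+1}$. Hence $\mathcal R^\star\ge c\sigma^{2(k+1)}$.

**The term $n^{-1}$.** Place the single ticket $(0,\,1+\iota e\,c\,n^{-1/2})$ on one sheet in $O_e$. The decoder $\phi_1$ is exact. For each donor, the squared Hellinger distance between the hypotheses is at most $Cc^2/n$. The value of $\mu_{0,t}f$ differs by a constant multiple of $c\,n^{-1/2}$. For small $c$, Le Cam's two-point bound gives $\mathcal R^\star\ge c'/n$.

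**The roughness term.** Let $g=\lceil n^{(1+\delta)/d}\rceil$ and $\epsilon=c_2g^{-\gamma}$. By the previous bound, we may assume that $n$ is large and $\epsilon^{2k+2}\ge1/n$.

Cut $\Omega$ into $g^d$ congruent boxes, and call their concentric half-size boxes *cells*. For each cell and each $e$, assign the $M$ tickets of $\Theta_{\iota e}$ to the $M$ sheets of $O_e$ by a uniformly random bijection, and place each ticket on that cell of its sheet. Draw these bijections independently. Each ticket is used once per cell, so the measure on the reservoir does not depend on the bijections.

On each cell of each sheet, add to $\phi_1$ the shift $\epsilon\alpha$ of its ticket, using a smooth bump supported in the surrounding box. The bumps have disjoint supports, so their sum has Hölder norm at most $C\epsilon g^\gamma$. This is at most one for small $c_2$. Every realization is therefore exactly decodable and lies in $\mathcal K(\gamma,L,0)$. We have defined two priors on this class.

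*Separation.* Let $\overline f_e(z,y)$ be the mean of $f$ over the sheets of $O_e$. By (13), the prior means of $\mu_{0,t}f$ differ by
$$c_1c'\epsilon^{k+1}\int_{\text{cells}}(\overline f_+-\overline f_-)\ \ge\ c\,\epsilon^{k+1}.$$
Under either prior, $\mu_{0,t}f$ is a constant plus $2g^d$ independent terms of size $O(g^{-d})$. Its variance is $O(g^{-d})=o(\epsilon^{2k+2})$.

*Indistinguishability.* Replace each donor's sample by a Poisson process with intensity $2n\mu_{j,t}$. With probability $1-o(1)$, each process has at least $n$ points, and any estimator can be run on $n$ of them chosen at random.

Call the restriction of the $N$ processes to one cell, across the $M$ sheets of one ball, a *block*. Under each prior, the blocks are independent of each other and of the reservoir. The total intensity $\Lambda$ of a block does not depend on the bijection. By (13) it does not depend on $\iota$, and $\Lambda\le Cng^{-d}\le Cn^{-\delta}$.

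Consider a configuration of $b\le J$ points in a block, with donors $j_i$, sheets $l_i$ and coordinates $(z_i,y_i)$. Let $\Pi$ be the random bijection from sheets to tickets. The mixture likelihood of the configuration is
$$e^{-\Lambda}(2nc_1)^b\ \mathbb E_\Pi\prod_{i=1}^b\psi_{\Pi(l_i)}(j_i,z_i).$$
The expectation is a fixed multiple of a sum over assignments of distinct tickets to the distinct sheets among $l_1,\dots,l_b$. By inclusion–exclusion over coincidences of tickets, it is a fixed polynomial in the sums $\sum_{\mathsf t}\prod_{i\in I}\psi_{\mathsf t}(j_i,z_i)$, for $I\subseteq[b]$. By (14), it is the same under both hypotheses.

The two laws of a block thus agree on configurations with at most $J$ points. The total variation distance between the two mixtures is at most
$$2g^d\max_{\text{blocks}}\mathbb P\{\mathrm{Poi}(\Lambda)>J\}\le Cn^{1+\delta-\delta(J+1)}=o(1).$$

*Conclusion.* Given an estimator, choose the hypothesis whose prior mean is nearer to $\widehat\mu f$. Under one of the priors, this test errs with probability at least $1/2-o(1)$. By Chebyshev's inequality, $|\widehat\mu f-\mu_{0,t}f|\ge c\epsilon^{k+1}/4$ then has probability at least $1/2-o(1)$.

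Since $|\widehat\mu f-\mu_{0,t}f|\le\|f\|_{\mathbf k}\|\widehat\mu-\mu_{0,t}\|_{\mathbf k}$, we obtain
$$\mathcal R^\star\ge c\,\epsilon^{2k+2}\ge c\,n^{-2(1+\delta)\gamma(k+1)/d}.$$
Together with the two previous bounds, this proves the theorem. ∎

## Appendix E. Proof of Cor. 1: The exponent for generic donors

The conditions to be checked are unchanged when each $\pi_j$ is multiplied by a positive constant. We therefore drop the normalization, and work on an open neighborhood of $\mathcal Z$ where all $\pi_j^\circ$ are positive.

For each $z$ and each $b\le k+1$, the map from the coefficients of $q_j$ to the $b$-jet of $\pi_j^\circ e^{q_j}$ at $z$ is a submersion. Indeed, its derivative sends a polynomial $q$ to the jet of $\pi_jq$, and multiplication by a nonvanishing function is invertible on jets.

(a) The $M_k\times N$ matrices of rank less than $M_k$ form a finite union of manifolds of codimension at least $N-M_k+1>r$. So the pairs $(z,\text{coefficients})$ at which the donors' $k$-jets fail to span form a finite union of manifolds of dimension less than the number of coefficients. Their projection onto the coefficients is Lebesgue null. Outside it, the donors match every target to order $k$, and the Jacobian of $\ell$ has rank $r$.

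For $z\ne z'$, the equality $\ell(z)=\ell(z')$ says that $\log(\pi_j/\pi_1)$ agrees at $z$ and $z'$ for $j=2,\dots,N$. These are $N-1>2r$ independent affine conditions on the coefficients. The same dimension count, now over pairs $(z,z')$, shows that $\ell$ is injective for almost all coefficients.

(b) If $N+1\le M_{k+1}$, the $M_{k+1}\times(N+1)$ matrices with dependent columns form a null set. So for almost all coefficients, the $(k+1)$-jets are independent at the center of $\mathcal Z$, and Thm. 2 gives the lower bound.

An estimator that knows the type densities can simulate a baseline period from the exactly decodable kernel $z\mapsto\boldsymbol\delta_{(z,0)}$. Thm. 1(a) then gives the upper bound. ∎
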